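# Optimal Reverse-Time Stiffness of Graph-Aware Diffusion via Noise Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-aware diffusion (GAD) generates signals on a graph by reversing a noisy heat flow that ends at a Gaussian Markov random field (GMRF). The stiffness of the reverse SDE restricts the step size of explicit solvers. The best known bound, for Mode-Adaptive SNR Scheduling (MASS), is logarithmic in the condition number of the shifted Laplacian and assumes a bound on the Jacobian of the denoiser. We show that no choice of diffusion rates removes this logarithm, but that a scalar noise scale varying in time does. Our schedule, annealed MASS, keeps the GMRF prior and equalizes the SNR until noise dominates every graph frequency. Under the same Jacobian assumption, with a Wiener filter below that SNR, its stiffness bound depends on neither the graph nor the power spectrum. For the exact denoiser of a class of non-Gaussian data, we drop the assumption and obtain a bound that is doubly logarithmic in the condition number. A lower bound over all schedules shows that its dependence on the Laplacian spectrum is optimal on every graph, including the leading constant.

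## 1 Introduction

A diffusion model produces samples by integrating a reverse-time SDE, and explicit solvers need short steps when the drift of that SDE has a large Jacobian. For signals on a graph, GAD [2] uses a forward process driven by the shifted Laplacian $L_\gamma=L+\gamma I$, so that the prior is a GMRF. The Jacobian then inherits the conditioning of $L_\gamma$, which is poor for large graphs and small shifts.

K B et al. [1] address this with MASS, which chooses one diffusion rate per graph frequency so that all frequencies have the same signal-to-noise ratio (SNR). Let $\Lambda$ be the largest norm of the drift Jacobian, multiplied by the length of the horizon. Their main result [1, Theorem 2] is

$$
\Lambda\le(1+B)\Big[2\log\frac{1-\delta}{\delta}+\log\kappa+\log\operatorname{cond}(L_\gamma)\Big].\tag{1}
$$

Here $\delta$ is the endpoint tolerance, $\kappa$ is the ratio of the largest to the smallest clean power, and $B$ is an assumed bound on the attenuated Jacobian of the denoiser. This leaves two questions. Is the logarithm of the condition number necessary? And what is the stiffness of the true reverse SDE when the data are not Gaussian, so that $B$ is unknown?

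We answer both by letting the scalar noise scale depend on time. The reverse drift of a Gaussian mode vanishes when its power is twice its equilibrium power. Lowering the noise scale, and switching each frequency on when it meets this condition, therefore reshapes the power spectrum into that of the GMRF with no linear drift. The remaining cost is governed by the number of occupied spectral bands,

$$
K=\#\big\{\lfloor\log(\lambda_k+\gamma)\rfloor:0\le k<n\big\}\le\min\{n,\ 2+\log\operatorname{cond}(L_\gamma)\},\tag{2}
$$

where the $\lambda_k$ are the eigenvalues of $L$. Our contributions are the following.

- **C1. Limits of a constant noise scale** (Section 3). For Gaussian data, the best rates give $\Lambda=\frac13\log\operatorname{cond}(L_\gamma)+O(1)$ at fixed $\delta,\kappa$. For non-Gaussian data with the power spectrum of the GMRF, MASS can have $\Lambda\ge\frac18\sqrt{\operatorname{cond}(L_\gamma)}$.
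- **C2. Annealed MASS** (Sections 4.1 and 4.2). Under the assumption behind (1), we replace $\log\kappa+\log\operatorname{cond}(L_\gamma)$ by an arbitrarily small constant (Theorem 1). For the exact denoiser of regular non-Gaussian data, we prove $\Lambda\le\log K+\frac12\log\kappa+O(\log(1/\delta))$ with no assumption on the Jacobian (Theorem 2).
- **C3. Optimality** (Section 4.3). On every graph and for every power spectrum, the minimax stiffness has order $\log K+\log\kappa+\log(1/\delta)$. For fixed $\delta$ and $\kappa$ it is $(1+o(1))\log K$, which on path graphs is $(1+o(1))\log\log\operatorname{cond}(L_\gamma)$.

## 2 Context and Background

### 2.1 Related Work

Forward processes with frequency-dependent rates are studied for graph signals in [1], [3], [4], in each case with a fixed invariant Gaussian law. Equalizing the SNR and matching the noise to the data spectrum also appear in [5], [6], and [6] observes that matching can be insufficient for non-Gaussian fields. Starting the sampler from a fitted Gaussian at finite SNR is used in [1, Algorithm 2] and developed in [4]. Theorem 1 relies on this idea and realizes the fitted Gaussian as part of a reverse SDE started at the GMRF. Theorems 2 and 3 concern the exact denoiser throughout the horizon.

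Schedules that minimize a Lipschitz constant are studied in [7]–[10] for deterministic flows. For Gaussian targets, the optimum there is logarithmic in the variance ratio. We borrow two devices from this literature: integrating the Gaussian drift multiplier to obtain lower bounds, and changing time to make a Lipschitz bound constant.

Zero drift for Gaussian data is a property of the Föllmer process [11], and Damsholt et al. [12] use it to design schedules that start from a point mass. Our cooling stage applies this mechanism to one frequency after another, under a single noise scale and with a GMRF as the endpoint. Bounding drift Jacobians through covariances of Gaussian tilts is standard, see [13], [14]. To our knowledge, the doubly logarithmic rate and its lower bound are new. Table 1 compares the results.

**Table 1.** Stiffness for fixed $\delta$, $\kappa$, $B$ and data regularity, with $\operatorname{cond}=\operatorname{cond}(L_\gamma)$.

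| Noise scale | Rates | Denoiser | $\Lambda$ | Reference |
|---|---|---|---|---|
| Constant | Shared, nondecreasing | Wiener | $\Omega(\operatorname{cond})$ | [1] |
| Constant | MASS | Bounded Jacobian | $O(\log\operatorname{cond})$ | [1] |
| Constant | Optimal | Wiener | $\frac13\log\operatorname{cond}+O(1)$ | Proposition 2 |
| Scalar, annealed | Annealed MASS | Bounded Jacobian, then Wiener | $O(1)$ | Theorem 1 |
| Scalar, annealed | Optimal | Exact, non-Gaussian | $(1+o(1))\log K$ | Theorems 2, 3 |
| Graph filter | Annealed MASS | Exact, non-Gaussian | $O(1)$ | Corollary 1 |

### 2.2 Preliminaries

**Graph signals.** Let $0=\lambda_0\le\dots\le\lambda_{n-1}$ be the Laplacian eigenvalues of an undirected graph, and put $\mu_k=\lambda_k+\gamma$ with $\gamma>0$. Thus $\operatorname{cond}(L_\gamma)=\mu_{n-1}/\mu_0$. We write all vectors in a fixed orthonormal eigenbasis, and eigenvalues may repeat. The clean signal $x_0$ is centered, with powers $p_k=\mathbb E x_{0,k}^2>0$ and $\kappa=p_{\max}/p_{\min}$. It is *stationary* if its covariance is $\operatorname{diag}(p)$.

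**Forward process.** We consider

$$
dx_{t,k}=-c_{t,k}\mu_kx_{t,k}\,dt+\sqrt{2c_{t,k}}\,\sigma_t\,dw_{t,k},\qquad 0\le t\le T.\tag{3}
$$

A *schedule* consists of measurable rates $c_{t,k}\ge0$ and one scalar noise scale $\sigma_t\ge0$, with $c_{t,k}$ and $\sigma_t^2c_{t,k}$ integrable in $t$. The processes of [1] are those with constant $\sigma_t$. We have $x_{t,k}=a_{t,k}x_{0,k}+e_{t,k}$, with independent noises $e_{t,k}\sim\mathcal N(0,\nu_{t,k})$. Omitting indices,

$$
\dot a=-c\mu a,\qquad\dot\nu=2c(\sigma^2-\mu\nu),\qquad a_0=1,\quad\nu_0=0.\tag{4}
$$

At each frequency, we define the retained power $S=a^2p$, the total power $\rho=S+\nu$, the SNR $r=S/\nu$, and the signal fraction $u=S/\rho=r/(1+r)$. The law of $x_t$ is $\pi_t$. The GMRF prior with scale $\bar\sigma$ is $\mathcal N(0,\bar\sigma^2L_\gamma^{-1})$. As in [1], its scale is a design parameter.

**Reverse process.** With a denoiser $f$, the reverse SDE has the diffusion coefficient of (3) and the drift

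$$
b_{t,k}(x)=-c_{t,k}\mu_kx_k+\frac{2\sigma_t^2c_{t,k}}{\nu_{t,k}}\big(x_k-a_{t,k}f_k(x,t)\big).\tag{5}
$$

The *exact denoiser* $f=\mathbb E[x_0\mid x_t=x]$ gives the time reversal of (3) [15]. The *Wiener filter* is defined by $a_{t,k}f_k=u_{t,k}x_k$, and it is exact for stationary Gaussian data. Sampling runs on $[t_0,T]$ with $t_0>0$, and the stiffness is

$$
\Lambda=(T-t_0)\operatorname*{ess\,sup}_{t\in[t_0,T]}\ \sup_{x\in\mathbb R^n}\|\nabla b_t(x)\|_2.\tag{6}
$$

This is $(T-t_0)L_S$ in the notation of [1]. Throughout, $0<\delta\le1/4$.

**Definition 1 (Admissible schedule).** A schedule is admissible if there is $\bar\sigma>0$ such that, for all $k$,

1. $a_{t_0,k}^2\ge1-\delta$ and $1-\delta\le u_{t_0,k}<1$;
2. $a_{T,k}^2\le\delta$ and $u_{T,k}\le\delta$;
3. $\bar\sigma^2/2\le\mu_k\rho_{T,k}\le2\bar\sigma^2$.

The conditions on $a$ are the tolerances of [1]. The others ensure that the signal is resolved at $t_0$ and has been replaced by the prior at $T$. The schedule in (1) is admissible when $\sigma^2$ lies between the smallest and the largest $\mu_kp_k$, and (1) does not depend on $\sigma$. The hypothesis behind (1) is the following.

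**Assumption 1 (Bounded attenuated Jacobian [1]).** For all $x$ and $t$ under consideration, $\|\operatorname{diag}(a_t)\nabla f(x,t)\|_2\le B$.

## 3 Spectral Analysis of the Reverse Drift

We first split the Jacobian into a Gaussian and a non-Gaussian part. We then use this split to find the limits of a constant noise scale. Proofs are in Appendix A.

### 3.1 Decomposition of the Jacobian

Let $\pi$ be the law of the normalized signal $y$, with $y_k=x_{0,k}/\sqrt{p_k}$. For $r\in(0,\infty)^n$ and $h\in\mathbb R^n$, let $\Sigma(r,h)$ be the covariance of the tilted law

$$
\pi_{r,h}(dy)\propto\exp\Big(\langle h,y\rangle-\tfrac12\sum_kr_ky_k^2\Big)\pi(dy).
$$

Its relative deviation from the Gaussian value is

$$
\Delta(r,h)=\operatorname{diag}(\sqrt{1+r})\,\Sigma(r,h)\,\operatorname{diag}(\sqrt{1+r})-I.\tag{7}
$$

**Definition 2 (Regular data).** The data are $\beta$-regular if $\|\Delta(r,h)\|_2\le\beta$ for all $r$ and $h$.

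This condition involves only the data and does not require stationarity. Stationary Gaussian data have $\beta=0$. Strongly log-concave laws, their bounded perturbations, and Gaussian mixtures with bounded centers are regular, with constants that do not involve the graph (Lemma 1).

**Proposition 1 (Jacobian decomposition).** *At each frequency, let $m=a/u$, $v=-\dot u/u$ and $\zeta=\dot m/m$. Then*

$$
\rho=m^2up,\qquad v=2\sigma^2c/\rho,\qquad\zeta=v-c\mu.\tag{8}
$$

*For any differentiable denoiser,*

$$
\nabla b_t=-\operatorname{diag}(c\mu)+\operatorname{diag}\Big(\frac v{1-u}\Big)\big[I-\operatorname{diag}(a)\nabla f\big].\tag{9}
$$

*For the Wiener filter, this is $\operatorname{diag}(\zeta)$. For the exact denoiser,*

$$
\nabla b_t(x)=\operatorname{diag}(\zeta)+\operatorname{diag}\Big(\frac{\dot u}{1-u}\Big)\,\Omega\,\Delta(r_t,h)\,\Omega^{-1},\tag{10}
$$

*where $\Omega=\operatorname{diag}\big(m\sqrt{p(1-u)}\big)$ and $h_k=a_k\sqrt{p_k}\,x_k/\nu_k$. Finally, while the noise scale equals a constant $\sigma>0$,*

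$$
\frac{d}{dt}\frac1S=\frac{\mu}{\sigma^2}\,\frac d{dt}\frac1u.\tag{11}
$$

By (8), the Gaussian part $\zeta$ vanishes when $\mu\rho=2\sigma^2$. The non-Gaussian part is proportional to $\dot u$, so at low SNR a long range of log-SNR costs little. It is amplified when the entries of $\Omega$ are unbalanced.

### 3.2 Limits of a Constant Noise Scale

Let $G=\max_k\mu_kp_k/\min_k\mu_kp_k$. It lies between $\operatorname{cond}(L_\gamma)/\kappa$ and $\kappa\operatorname{cond}(L_\gamma)$.

**Proposition 2 (Optimal rates at constant noise scale).** *For the Wiener filter, the infimum of $\Lambda$ over admissible schedules with constant noise scale lies between*

$$
\tfrac13\log G-1\qquad\text{and}\qquad\tfrac13\log G+\tfrac12\log(1/\delta)+1.
$$

Within the family of [1], the leading term of (1) can thus be improved only by a constant factor, even for Gaussian data. For other data, the constant $B$ can hide a much larger cost.

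**Proposition 3 (MASS on non-Gaussian data).** *For every power spectrum, there is a stationary $1$-regular law with the following property. Under any admissible schedule with constant noise scale and equal SNRs, its exact denoiser has*

$$
\Lambda\ge\tfrac18\sqrt{\min\{p_0/p_{n-1},\ \operatorname{cond}(L_\gamma)\}}.
$$

If $p_k\propto1/\mu_k$, the right side is $\frac18\sqrt{\operatorname{cond}(L_\gamma)}$. This is consistent with (1), and shows that $B$ can grow polynomially with the condition number.

## 4 Annealed MASS

Our schedule balances $\Omega$, runs MASS while the signal is informative, and then cools the noise. Proofs are in Appendices B and C.

### 4.1 The Schedule

Fix a switching level $\varepsilon\in(0,\delta]$, a prior scale with $0<\bar\sigma^2\le\gamma p_{\min}/2$, and a hot scale $\sigma_+^2=\mu_{n-1}p_{\max}/\varepsilon$. At a constant noise scale, a decreasing signal fraction $u$ common to all frequencies determines each $S_k$ through (11). The rates $c_k=-\dot S_k/(2\mu_kS_k)\ge0$ realize it, and they are the MASS rates.

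On $[0,t_0]$, we use these rates at scale $\sigma_+$ to bring $u$ from $1$ to $1-\delta$. Let $S_*=\min_kS_{t_0,k}$. The horizon $[t_0,T]$ has three stages.

**Flattening.** Set $\sigma_t=0$, and choose the rates so that $S_k=S_{t_0,k}^{1-\theta}S_*^\theta$ as $\theta$ increases from $0$ to $1$. The SNR does not change.

**Equal SNR.** Set $\sigma_t=\sigma_+$, and use the MASS rates to bring $u$ from $1-\delta$ to $\varepsilon$. Let $t_1$ be the end of this stage, and put $\ell_k=\log(\mu_k\rho_{t_1,k})$.

**Cooling.** Let a level $s$ decrease from $\max_k\ell_k$ to $\log\bar\sigma^2$, and set

$$
2\sigma_t^2=e^{s},\qquad c_{t,k}=\frac{|\dot s|}{\mu_k}\,\mathbf 1\{s<\ell_k\}.\tag{12}
$$

The speed within each stage is still free. The schedule has the same computational cost as MASS.

**Proposition 4 (Properties of annealed MASS).** *With or without flattening, annealed MASS is admissible. All SNRs are equal whenever one of them exceeds $\delta/(1-\delta)$. During cooling, $\zeta_k=0$ for all $k$. The terminal powers are exactly those of the prior, and*

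$$
\mathrm{KL}\big(\pi_T\,\|\,\mathcal N(0,\bar\sigma^2L_\gamma^{-1})\big)\le\frac n2\log\frac1{1-\delta}.
$$

*For fixed $\varepsilon$, this divergence tends to zero as $\bar\sigma\to0$.*

### 4.2 Stiffness Bounds

We begin in the setting of (1).

**Theorem 1 (Learned denoiser).** *Let $\eta>0$, and use annealed MASS with $\varepsilon=\delta$ and no flattening. Let the denoiser satisfy Assumption 1 during the equal-SNR stage, and use the Wiener filter during cooling. Then the stages can be timed so that*

$$
\Lambda\le(1+B)\Big[2\log\frac{1-\delta}\delta+\eta\Big].\tag{13}
$$

*For any data, the reverse SDE started from the GMRF prior reaches time $t_1$ with a law $\widehat\pi$ that satisfies $\mathrm{KL}(\pi_{t_1}\|\widehat\pi)\le\frac n2\log\frac1{1-\delta}$.*

The last statement bounds the error caused by the Wiener filter, which is zero for stationary Gaussian data. As in [1], the supremum in (6) and Assumption 1 may both be restricted to any set of states. The next theorem needs neither the assumption nor the Wiener approximation.

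**Theorem 2 (Exact denoiser).** *Let $\beta\ge0$, and use annealed MASS with flattening and $1/\varepsilon=\max\{(1+\beta)K,1/\delta\}$. The stages can be timed so that, for every $\beta$-regular law with powers $p$, the exact denoiser satisfies*

$$
\Lambda\le\log\max\Big\{(1+\beta)K,\frac1\delta\Big\}+\frac12\log\kappa+\sqrt2\,\beta\log\frac1\delta+4.\tag{14}
$$

The bound holds for every allowed $\bar\sigma$, so the prior can be matched to any accuracy at no cost in stiffness. For fixed $\kappa,\delta,\beta$, it is at most $\log\log\operatorname{cond}(L_\gamma)+O(1)$ as the condition number grows. On a connected graph $K\le3+\log(\lambda_{n-1}/\lambda_1)$, so it also stays bounded as $\gamma\to0$. In the setting $p_k\propto1/\mu_k$ of Proposition 3, it replaces $\sqrt{\operatorname{cond}(L_\gamma)}$ by $(\frac12+o(1))\log\operatorname{cond}(L_\gamma)$.

The graph enters (14) only because all frequencies share one noise scale.

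**Corollary 1 (Filter-valued noise scale).** *If $\sigma_t$ in (3) may depend on $k$, there is an admissible schedule that satisfies (14) with $K$ replaced by $1$.*

### 4.3 Optimality

We return to a scalar noise scale. The following bounds allow arbitrary rates, an arbitrary and possibly oscillating $\sigma_t$, unequal SNRs, and any prior scale.

**Theorem 3 (Lower bound for all schedules).** *Fix a graph, a shift, powers $p$ and an admissible schedule. Suppose that the exact denoiser has stiffness at most $\Lambda$ for every stationary $1$-regular law with powers $p$. Then*

$$
K\le(6\Lambda+9+\log\kappa)\big(1+2\Lambda e^{\Lambda+3}\big),\qquad
\sqrt\kappa\le8\Lambda e^{2\Lambda+1},\qquad
\frac{1-\delta}{\delta}\le e^{2\Lambda}.\tag{15}
$$

The first inequality comes from a competition for time. To reach the prior, most frequencies must lose SNR quickly at some point. A frequency can do so with small drift only while $\sigma_t^2$ is close to its own level $\mu_kp_k$. For non-Gaussian data, the noise scale must stay near that level for a fraction of about $e^{-\Lambda}$ of the horizon, and distant bands cannot share this time.

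Let $\Lambda^\star$ be the infimum, over admissible schedules, of the worst stiffness of the exact denoiser over $\beta$-regular laws with powers $p$.

**Corollary 2 (Minimax stiffness).** *Let $\beta\ge1$. For every graph, shift and power spectrum,*

$$
\Lambda^\star\asymp\log K+\log\kappa+\log(1/\delta),
$$

*with constants depending only on $\beta$. For $K\ge3$, and with a constant $C$ depending only on $\beta,\kappa,\delta$,*

$$
\log K-2\log\log K-C\le\Lambda^\star\le\log K+C.
$$

*In particular, on the path graph with $\gamma=n^{-2}$ and fixed $\beta,\kappa,\delta$, we have $\Lambda^\star=(1+o(1))\log\log\operatorname{cond}(L_\gamma)$.*

## 5 Conclusion

The logarithmic stiffness of GAD is a consequence of holding the noise scale fixed. Annealing that scalar removes the graph from the bound for a learned denoiser with a Wiener tail. For the exact denoiser it leaves a term $\log K$, which no schedule of the form (3) can avoid.

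The results have some limits. They concern the stiffness measure of [1], which is a proxy for the step size of explicit solvers, and we report no experiments. The lower bounds take a supremum over all states and do not restrict solvers that integrate the linear drift exactly. The construction needs a small prior scale and, like MASS, the eigendecomposition and the clean powers.

## Appendix A. Proofs for the Spectral Analysis

**Proof of Proposition 1.** We have $m^2up=a^2p/u=\rho$, and (4) gives $\dot\rho=2c(\sigma^2-\mu\rho)$. Differentiating $\log u=2\log a+\log p-\log\rho$ and $\log m=\log a-\log u$ proves (8). Consequently $\frac d{dt}(1/u)=2\sigma^2c/S$ and $\frac d{dt}(1/S)=2c\mu/S$, which proves (11).

Since $\nu=(1-u)\rho$, differentiating (5) gives (9). The Wiener filter has $\operatorname{diag}(a)\nabla f=\operatorname{diag}(u)$, so its Jacobian is $\operatorname{diag}(v-c\mu)$.

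By Bayes' rule, the law of $y$ given $x_t=x$ is $\pi_{r_t,h}$. The derivative of its mean with respect to $h$ is $\Sigma$. Hence the exact denoiser has

$$
[\operatorname{diag}(a)\nabla f]_{jk}=a_j\sqrt{p_j}\,\Sigma_{jk}\,a_k\sqrt{p_k}/\nu_k.
$$

Substitute $a=mu$, $\nu=m^2u(1-u)p$ and $\Sigma_{jk}=\sqrt{(1-u_j)(1-u_k)}\,(I+\Delta)_{jk}$. The matrix becomes $\operatorname{diag}(u)\,\Omega(I+\Delta)\Omega^{-1}$. Inserting it in (9) and using $uv=-\dot u$ gives (10). ∎

We use the Brascamp–Lieb inequality [16] in the following form. A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq A\succ0$ for a constant matrix $A$, has covariance at most $A^{-1}$.

**Lemma 1 (Regular laws).**

*(a) Let $y$ have a density proportional to $e^{-V-U}$, with $\nabla^2V\succeq\alpha I$, $0<\alpha\le1$, and $\sup U-\inf U\le U_0$. Then the data are $(e^{U_0}/\alpha)$-regular.*

*(b) Let $y=d+\sqrt\tau Z$, with $0<\tau\le1$, $\|d\|\le R$, and $Z$ standard Gaussian and independent of $d$. Then the data are $\max\{1,R^2/\tau\}$-regular.*

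*Proof.* We always have $\Delta\succeq-I$, so only upper bounds on $\Sigma$ are needed.

In (a), the tilt of $e^{-V}$ has covariance at most $\operatorname{diag}(\alpha+r)^{-1}\preceq\alpha^{-1}\operatorname{diag}(1+r)^{-1}$. The perturbation multiplies the normalized density, and therefore every variance, by at most $e^{U_0}$. This is the argument of [17].

In (b), put $D=\operatorname{diag}(1+\tau r)^{-1}$. Under the tilt, $y$ given $d$ is $\mathcal N(D(d+\tau h),\tau D)$. The law of $d$ is reweighted by $\exp\sum_kD_{kk}(h_kd_k-r_kd_k^2/2)$. Thus

$$
\Sigma=\tau D+D\operatorname{Cov}(d)D,\tag{16}
$$

where the covariance is taken under the reweighted law. Now use $\tau(1+r_k)D_{kk}\le1$ and $(1+r_k)D_{kk}^2\le1/\tau$. ∎

**Lemma 2 (Two coupled frequencies).** *For $j\ne k$, there is a stationary $1$-regular law with powers $p$ whose exact denoiser satisfies, for every admissible schedule and almost every $t\in[t_0,T]$,*

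$$
\sup_x\|\nabla b_t(x)\|_2\ge\frac14|\dot u_j|\frac{m_j\sqrt{p_j}}{m_k\sqrt{p_k}}.\tag{17}
$$

*Proof.* Let $(y_j,y_k)=d+Z/\sqrt2$, with $d$ uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. Let the other coordinates be independent standard Gaussians. Then $y$ is centered with identity covariance.

In (16) we have $\tau=1/2$, $\|\operatorname{Cov}(d)\|_2\le1$ and $(1+r_i)D_{ii}^2=4(1+r_i)/(2+r_i)^2\le1$. Hence $\Delta\preceq I$, and the law is $1$-regular.

Take $h_i=r_i/2+H/D_{ii}$ for $i=j,k$, and let $H\to\infty$. The reweighted law of $d$ tends to the uniform law on $\{(1,0),(0,1)\}$, whose off-diagonal covariance is $-1/4$. Therefore

$$
|\Sigma_{jk}|\to\frac1{(2+r_j)(2+r_k)}\ge\frac{(1-u_j)(1-u_k)}4.
$$

By (10),

$$
(\nabla b_t)_{jk}=\dot u_j\,\frac{m_j\sqrt{p_j}}{m_k\sqrt{p_k}}\,\frac{\Sigma_{jk}}{(1-u_j)(1-u_k)}.
$$

As $x$ ranges over $\mathbb R^n$, so does $h$. This proves (17). ∎

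**Proof of Proposition 2.** Put $g_k=\mu_kp_k/\sigma^2$. By (4), $\nu=p(1-a^2)/g$, and hence

$$
m=a+\frac{1-a^2}{ag}.
$$

Since $\nabla b_t=\operatorname{diag}(\zeta)$, each $\log m_k$ has total variation at most $\Lambda$ on the horizon. Admissibility gives $\sqrt{3/4}\le m_{t_0,k}\le4/3$.

*Lower bound.* At $T$ we have $a\le1/2$, so $m_T\ge3/(2g)$. Thus $\Lambda\ge-\log g_{\min}$. At the time when $u=1/2$, we have $m^2=4/(1+g)$. Thus $2\Lambda\ge\log(3g_{\max}/16)$. Adding the two inequalities gives $3\Lambda\ge\log G-\log(16/3)$.

*Upper bound.* Choose $\sigma$ so that $g_{\min}=G^{-1/3}$ and $g_{\max}=G^{2/3}$. At each frequency, decrease $a$ until $\max\{a^2,u\}=\delta$. Condition 3 of Definition 1 holds because $\mu\rho/\sigma^2=(1-a^2)/(1-u)$. The power $\rho$ stays between $p$ and $p/g$.

If $g\le1$, the path ends at $a^2=\delta$. Along it, $m=\rho/(ap)$ increases from $1$ to at most $1/(g\sqrt\delta)$.

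If $g>1$, the path ends at $u=\delta$, and $m$ is strictly convex in $a$. From $m^2=\rho/(up)$, we get $m\ge g^{-1/2}$ throughout and $m_T^2\le1/(g\delta(1-\delta))$.

In both cases, the variation of $\log m$ is at most $\frac13\log G+\frac12\log\frac1{\delta(1-\delta)}$. Traverse a short initial piece of each path on $[0,t_0]$, and the rest at the speed that makes $|\zeta_k|$ constant. ∎

**Proof of Proposition 3.** With a common $u$, (11) gives $1/S_k=1/p_k+\mu_k(1/u-1)/\sigma^2$. Hence

$$
\frac{m_0^2p_0}{m_{n-1}^2p_{n-1}}=\frac{S_0}{S_{n-1}}\ge\min\Big\{\frac{p_0}{p_{n-1}},\frac{\mu_{n-1}}{\mu_0}\Big\}.
$$

Apply Lemma 2 to the frequencies $0$ and $n-1$, and integrate (17), using $\int|\dot u|\,dt\ge1-2\delta\ge1/2$. ∎

## Appendix B. Proofs for Annealed MASS

**Lemma 3 (Distance to the Gaussian).** *For any data and any $t\ge t_0$,*

$$
\mathrm{KL}\big(\pi_t\,\|\,\mathcal N(0,\operatorname{diag}\rho_t)\big)\le\frac12\sum_k\log\frac1{1-u_{t,k}}.
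$$

*Proof.* Since $\mathbb Ex_{t,k}^2=\rho_{t,k}$, the divergence equals $\frac12\sum_k\log(2\pi e\rho_{t,k})$ minus the differential entropy of $x_t$. That entropy is at least the entropy $\frac12\sum_k\log(2\pi e\nu_{t,k})$ of the independent noise. ∎

**Proof of Proposition 4.** By (11),

$$
a_{t_0,k}^{-2}=1+\frac{\mu_kp_k}{\sigma_+^2}\,\frac\delta{1-\delta}\le\frac1{1-\delta}.
$$

This proves Condition 1 and gives $S_*\ge(1-\delta)p_{\min}$. Flattening has $v=0$, so it preserves $u$.

During the equal-SNR stage, $1/S_k$ increases by at most $\mu_k/(\sigma_+^2\varepsilon)\le1/p_{\max}\le1/S_*$. Also, (8) gives $c_k\mu_k/v=\mu_kS_k/(2u\sigma_+^2)\le1/2$. Throughout this stage, therefore,

$$
S_k\ge S_*/2,\qquad0\le c_k\mu_k\le v/2,\tag{18}
$$

and $S_k\le S_*$ if flattening was used.

During cooling, frequency $k$ is at rest until $s=\ell_k$. Afterwards, $\rho_k=e^s/\mu_k$ solves $\dot\rho=2c(\sigma^2-\mu\rho)$ with the coefficients (12). Then (8) gives $v_k=|\dot s|=c_k\mu_k$, so $\zeta_k=0$. Thus $m_k$ is constant and

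$$
\frac{u_k}{\varepsilon}=\frac{a_k}{a_{t_1,k}}=\frac{\rho_k}{\rho_{t_1,k}}=\min\{1,e^{s-\ell_k}\}.\tag{19}
$$

By (18), $e^{\ell_k}=\mu_kS_{t_1,k}/\varepsilon\ge\gamma(1-\delta)p_{\min}/(2\varepsilon)$. It follows that

$$
\bar\sigma^2e^{-\ell_k}\le\frac{\varepsilon}{1-\delta}\le\sqrt\delta.
$$

Every frequency is therefore switched on, and at $T$ we have $a_k^2\le\delta$, $u_k\le\varepsilon\le\delta$ and $\mu_k\rho_k=\bar\sigma^2$.

The SNRs differ only during cooling, when all $u_k\le\delta$. The claims on the divergence follow from Lemma 3 and $u_{T,k}=\varepsilon\bar\sigma^2e^{-\ell_k}$. ∎

**Proof of Theorem 1.** During the equal-SNR stage, (18) gives $0\le c_k\mu_k\le v/(1-u)$. By (9) and Assumption 1,

$$
\|\nabla b_t\|_2\le(1+B)\frac v{1-u}=(1+B)\Big|\frac d{dt}\log r\Big|.
$$

The log-SNR falls by $R=2\log\frac{1-\delta}\delta$ in this stage. Let it fall at constant speed during a fraction $R/(R+\eta)$ of the horizon, and use the rest for cooling. There the Wiener filter gives $b_{t,k}(x)=\zeta_kx_k=0$. This proves (13).

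During cooling, the reverse SDE only adds independent Gaussian noise. By (8) and (19), its variance at frequency $k$ is

$$
\int_{t_1}^T2\sigma_t^2c_{t,k}\,dt=\int_{t_1}^Tv_k\rho_k\,dt=\rho_{t_1,k}-\rho_{T,k}.
$$

Hence $\widehat\pi=\mathcal N(0,\operatorname{diag}\rho_{t_1})$, and Lemma 3 applies. ∎

**Proof of Theorem 2.** In each stage, we bound $\sup_x\|\nabla b_t(x)\|_2$ by the time derivative of a strictly increasing function $\Phi$ of the progress through the stages. This function will not depend on the data law. Choosing the speed so that $\Phi$ is affine in $t$ then bounds $\Lambda$ by the total increase of $\Phi$.

*Flattening.* Here $\dot u=0$, so (10) reduces to $-\operatorname{diag}(c\mu)$. Since $S_{t_0,k}/S_*\le\kappa/(1-\delta)$, we take $\dot\Phi=\frac12\dot\theta\log\frac\kappa{1-\delta}$. The increase is $\frac12\log\frac\kappa{1-\delta}$.

*Equal SNR.* By (18), $0\le\zeta_k\le v$. The squared entries of $\Omega$ are $S_k(1-u)/u^2$, and $S_k\in[S_*/2,S_*]$. Thus $\|\Omega\|_2\|\Omega^{-1}\|_2\le\sqrt2$, and (10) allows

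$$
\dot\Phi=\frac{|\dot u|}u+\sqrt2\,\beta\,\frac{|\dot u|}{1-u}.
$$

The increase is at most $\log\frac{1-\delta}\varepsilon+\sqrt2\beta\log\frac1\delta$.

*Cooling.* Here $\zeta=0$ and $1-u_k\ge3/4$. The numbers $m_k^2p_k=S_{t_1,k}/\varepsilon^2$ are constant and lie within a factor of $2$ of each other. By (10),

$$
\|\nabla b_t\|_2\le\beta\max_{j,k}\frac{\sqrt2\,|\dot u_j|}{\sqrt{(1-u_j)(1-u_k)}}\le2\beta\max_j|\dot u_j|.
$$

In view of (19), we take

$$
\dot\Phi=2(1+\beta)\,\varepsilon\,|\dot s|\,\psi(s),\qquad\psi(s)=\max_{k:\ \ell_k\ge s}e^{s-\ell_k}.
$$

It remains to integrate $\psi$. By (11), $e^{\ell_k}=\mu_k/\big(\varepsilon(S_*^{-1}+\chi\mu_k)\big)$ for a constant $\chi>0$ that does not depend on $k$. So $\ell_k$ is a $1$-Lipschitz function of $\log\mu_k$. The values $\ell_k$ from one of the $K$ bands in (2) therefore lie in an interval $[\ell,\ell+1]$. The maximum over that band is at most $\min\{1,e^{s-\ell}\}$ and contributes nothing for $s>\ell+1$, so its integral is at most $2$. Hence $\int\psi\,ds\le2K$, and the increase of $\Phi$ is at most $4(1+\beta)\varepsilon K\le4$.

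Adding the three increases gives (14). ∎

**Proof of Corollary 1.** Take $1/\varepsilon=\max\{1+\beta,1/\delta\}$ and change only the cooling stage. Let each $u_k$ decrease linearly in a common parameter from $\varepsilon$ to $\varepsilon\bar\sigma^2e^{-\ell_k}$. This is realized by $c_k\mu_k=-\dot u_k/u_k$ and $2\sigma_{t,k}^2=\mu_k\rho_k$. By (8), $\zeta_k=0$, and the terminal state is the same as in (19). The bound $\|\nabla b_t\|_2\le2\beta\max_j|\dot u_j|$ still holds, and now $\int\max_j|\dot u_j|\,dt\le\varepsilon$. ∎

## Appendix C. Proofs of Optimality

**Proof of Theorem 3.** Rescale time so that $T-t_0=1$. Pointwise statements below hold for almost every $t\in[t_0,T]$.

*Step 1: two test laws.* For Gaussian data, (10) gives $|\zeta_k|\le\Lambda$. Admissibility gives $|\log m_{t_0,k}|\le\log(4/3)<1/2$.

Next, take a standard Gaussian variable conditioned on a symmetric bounded interval, chosen so that its variance $\alpha$ is at least $1/2$. Divide it by $\sqrt\alpha$, and let the $y_k$ be independent copies. By Brascamp–Lieb, $\Sigma_{kk}\le1/(\alpha+r_k)\le2/(1+r_k)$, so this law is stationary and $1$-regular.

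As $h_k\to\infty$, the tilt concentrates at an endpoint of the interval, and $\Delta_{kk}\to-1$. Thus (10) gives $|\zeta_k-\dot u_k/(1-u_k)|\le\Lambda$. Together, the two laws imply

$$
|\zeta_k|\le\Lambda,\qquad|\log m_k|\le\Lambda+\tfrac12,\qquad|\dot u_k|\le2\Lambda(1-u_k).\tag{20}
$$

*Step 2: the bounds on $\delta$ and $\kappa$.* Integrating the last inequality in (20) gives $\log\frac{1-\delta}\delta\le2\Lambda$. In particular $\Lambda>1/2$.

The bound on $\kappa$ is then trivial for $\kappa=1$. Otherwise, apply Lemma 2 with $p_j=p_{\max}$ and $p_k=p_{\min}$. By (20), $\Lambda\ge\frac14|\dot u_j|\sqrt\kappa\,e^{-2\Lambda-1}$. Integrating gives $\sqrt\kappa\le8\Lambda e^{2\Lambda+1}$.

*Step 3: separated frequencies.* Put $\xi_k=\log(\mu_kp_k)$ and $N=\lceil6\Lambda+8+\log\kappa\rceil$. List the occupied bands in increasing order, and choose one frequency from every $N$th band, starting with the first. This selects at least $K/N$ frequencies. Their successive values of $\log\mu_k$ increase by more than $N-1$, so their successive values of $\xi_k$ increase by more than $6\Lambda+7$.

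Let $j$ be the first selected frequency and $k$ any other. By (8),

$$
\log(\mu_k\rho_k)=\xi_k+2\log m_k+\log u_k.\tag{21}
$$

Condition 3 gives $\mu_k\rho_{T,k}\le4\mu_j\rho_{T,j}$. With (20) and $u_{T,j}\le1$, we obtain

$$
\log u_{T,k}\le\xi_j-\xi_k+4\Lambda+2+\log4\le-\Lambda-3.
$$

*Step 4: each frequency needs time.* For such a $k$, define

$$
F_k=\big\{t\in[t_0,T]:u_{t,k}\ge e^{-\Lambda-3},\ v_{t,k}\ge\Lambda+1\big\}.
$$

The function $u_k$ is nonincreasing, starts at $3/4$ or above, and reaches $e^{-\Lambda-3}$ by Step 3. Hence the integral of $v_k$ over $\{u_k\ge e^{-\Lambda-3}\}$ is at least $\Lambda+2$. The times with $v_k<\Lambda+1$ contribute at most $\Lambda+1$, so $\int_{F_k}v_k\,dt\ge1$.

On $F_k$, (20) gives $v_k=|\dot u_k|/u_k\le2\Lambda e^{\Lambda+3}$. The Lebesgue measure of $F_k$ therefore satisfies

$$
|F_k|\ge\frac1{2\Lambda e^{\Lambda+3}}.\tag{22}
$$

*Step 5: these times are disjoint.* On $F_k$ we have $c_k\mu_k=v_k-\zeta_k\ge1$, and (8) and (20) give

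$$
2\sigma_t^2=\mu_k\rho_k\,\frac{v_k}{v_k-\zeta_k},\qquad\frac12\le\frac{v_k}{v_k-\zeta_k}\le\Lambda+1.
$$

Combining this with (20), (21) and $-\Lambda-3\le\log u_k\le0$, we find

$$
-3\Lambda-5\le\log(2\sigma_t^2)-\xi_k\le3\Lambda+1\qquad\text{on }F_k.
$$

This interval has length $6\Lambda+6$, which is less than the gaps between the selected $\xi_k$. Since $\sigma_t$ is common to all frequencies, the sets $F_k$ are disjoint up to null sets. Their measures sum to at most $1$, so (22) gives $K/N-1\le2\Lambda e^{\Lambda+3}$. Finally, $N\le6\Lambda+9+\log\kappa$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 2, whose schedule depends on the data only through $p$ and $\beta$. Since $\beta\ge1$, Theorem 3 applies to the worst-case stiffness $\Lambda$ of any admissible schedule.

We have $\Lambda>1/2$. Taking logarithms in (15) shows in turn that $\log(1/\delta)$, $\log\kappa$ and $\log K$ are at most absolute multiples of $\Lambda$. If $\Lambda\le\log K$, the first inequality in (15) gives $K\le C'(\log K)^2e^\Lambda$, with $C'$ depending only on $\kappa$. This is the refined lower bound.

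The path graph has $\lambda_k=4\sin^2(\pi k/2n)$. With $\gamma=n^{-2}$, we have $\mu_1/\mu_0\le1+\pi^2<e^3$ and $\mu_{k+1}/\mu_k\le4$ for $k\ge1$. Successive occupied bands thus differ by at most $3$, so $K\ge\frac13\log\operatorname{cond}(L_\gamma)$. With (2), this gives $\log K=\log\log\operatorname{cond}(L_\gamma)+O(1)$. ∎
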